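# The Capacity of Active Informativity: Online Input Design with Bounded Inputs and Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the best performance that online input design can guarantee for data-driven control with strict matrix S-lemma certificates. The state is measured, the inputs lie in a compact symmetric set, and each noise sample lies in a known ellipsoid. We define the *capacity* of a plant as the worst-case performance available, from rest, to a designer who knows the plant and is told the disturbance law in advance. We characterize it by a dissipation inequality.

Our main result is that one randomized policy, which knows neither the plant nor the law, attains the capacity asymptotically. It does so almost surely, on a single trajectory and against every causal disturbance, whenever the eigenvalues of modulus larger than one have geometric multiplicity one. For general certificates this condition cannot be dropped. A deterministic policy suffices if the spectral radius is at most one or if restarts are allowed. We also give a finite-sample bound and show that exponential dependence on the dimension is unavoidable. Computational efficiency is not claimed.

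## I. Introduction

*Input design* is the choice of the signals applied to a plant so that the recorded data serve a given purpose. In the informativity approach, that purpose is a controller certified for all systems consistent with the data [2], [3]. For exact measurements, online experiments of minimal length are known [4], [5]. With bounded inputs and persistent noise, additional samples need not help, because the noise bound grows with the record [6]. The basic question is then the following: *which performance levels can be guaranteed at all, and can they be reached without knowing the plant?*

Wang, Rapisarda, Lu and Liu [1] provide the setting for this question. They associate with the data an index $\rho_T^\star$ that covers six control problems, and they give a semidefinite program whose feasibility implies $\rho_{T+1}^\star\ge\rho_T^\star$. This program may be infeasible, and the level eventually reached is not determined. Sufficient conditions for off-line designs are given in [7], [8]. The online method of [9] achieves quadratic stabilization by increasing the input amplitude, which a fixed input set does not allow.

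The closest exact result is due to Peregudin and Dinh [10]. They compute the noise ceiling for stabilization of *scalar* plants, with energy-bounded noise and a predetermined input designed with knowledge of the plant. They give upper bounds in higher dimensions, and they ask how much is lost when the plant is unknown. The duration of stabilization experiments is studied in [11]. For worst-case identification, asymptotic limits and exponential sample requirements go back to [12], [13].

We work with the sample-wise noise bound of [1], a symmetric input set and strict certificates. Our contributions are:

1. In Section III we define the capacity of a plant, which no policy started from rest can be guaranteed to exceed. We characterize it for all plants, and for a class of objectives that contains the six problems of [1].
2. In Section IV we construct one randomized policy that attains the capacity of every *regular* plant, asymptotically and almost surely. Regularity means that the eigenvalues of modulus larger than one have geometric multiplicity one. It holds generically, and for all controllable single-input plants. For regular plants, not knowing the system therefore costs no performance.
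3. In Section V we give a deterministic procedure with a finite-sample bound. It yields a deterministic policy attaining the capacity when the spectral radius is at most one, and for all plants when restarts are allowed.
4. In Section VI we show that not knowing the plant can cost exponentially many samples. We also show, for a rank certificate, that regularity cannot be dropped.

Several tools come from elsewhere. Reaching a convex set one half-space at a time is Blackwell's idea [14], which we use in a regularized form as in [15]. The storage function follows Willems [16], and searching a countable family of designs follows Mårtensson [17]. Regularity, and the extraction of the explosive part of a trajectory, are familiar from least-squares identification with stochastic noise [18], [19]. The steps specific to our problem are that rest is the worst initial state, that random input words can replace feedback, and that their effect can be bounded uniformly along an exploding trajectory.

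Section II recalls the framework of [1], and Section VII lists the questions left open.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Frobenius norm, and $\langle Z,S\rangle:=\operatorname{tr}(ZS)$ for symmetric matrices. Vectors are stacked by $\operatorname{col}$. Logarithms are natural.

## II. Background material

### A. Data and noise model

The unknown plant $\Theta_\star=[A_\star\ B_\star]$ is

$$x_{t+1}=A_\star x_t+B_\star u_t+e_t,\qquad x_t\in\mathbb R^n,\quad u_t\in\mathcal U\subset\mathbb R^m. \tag{1}$$

The state is measured. As in [1], it is not constrained.

**Assumption 1 (Inputs and noise).** The set $\mathcal U$ is nonempty and compact, and $\mathcal U=-\mathcal U$. For a known $\Omega\succ0$, every $e_t$ belongs to $\mathcal E:=\{e:ee^\top\preceq\Omega\}$.

Put $d:=2n+m$, $R:=\operatorname{diag}(\Omega,0_{n+m})$ and $\omega:=\lambda_{\max}(\Omega)$. Define

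$$q_t:=\operatorname{col}(x_{t+1},-x_t,-u_t),\qquad S_T:=\sum_{t<T}(q_tq_t^\top-R). \tag{2}$$

Thus $S_T$ is the matrix $-N_T$ of [1] for the energy bound $\Delta_T=T\Omega$. A system $\Theta$ is data-consistent if $[I\ \Theta]S_T[I\ \Theta]^\top\preceq0$.

### B. The performance index

A control problem is specified by an affine map $\mathcal F$, a matrix $O$ and a constraint set $\mathcal K$. Its index is

$$\rho^\star(S):=\sup\{\rho:\ \exists(\vartheta,\alpha,\rho)\in\mathcal K,\ \ \mathcal F(\vartheta,\rho)+\alpha OSO^\top\succ0\}, \tag{3}$$

with $\sup\emptyset=-\infty$. We write $\rho_T^\star:=\rho^\star(S_T)$.

**Assumption 2 (Certificates).** The set $\mathcal K$ is convex, $\alpha>0$ on $\mathcal K$, and $\rho^\star(\lambda S)\ge\rho^\star(S)$ for all $S$ and all $\lambda\ge1$.

Both assumptions are in force throughout.

**Remark 1.** In five problems of [1] ($\mathcal H_2$, $\mathcal H_\infty$, dissipativity and the two fragility problems), $\mathcal K$ restricts only the sign of $\alpha$. Excluding $\alpha=0$ does not affect (3), and $\rho^\star(\lambda S)=\rho^\star(S)$ for all $\lambda>0$.

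In quadratic stabilization, $\mathcal F$ is linear and the Lyapunov matrix satisfies $\operatorname{tr}P+\alpha=1$. Only positive margins certify stability, so we include $\rho>0$ in $\mathcal K$. Replacing $\alpha$ by $\alpha/\lambda$ and renormalizing then verifies Assumption 2.

Non-strict inequalities are also used in [1]. By convexity, they give the same supremum whenever the strict inequality is feasible. ∎

## III. The capacity of a plant

### A. Set-up

A *policy* chooses $u_t$ from the data available at time $t$, possibly at random. A disturbance is *causal* if $e_t$ is a function of $u_0,\dots,u_t$. This function may depend on the plant, on $x_0$ and on the description of the policy. In particular, $e_t$ may react to the current state and input. Random noise independent of the policy's randomization is covered by conditioning.

A *disturbance law* is any map $\varphi:\mathbb R^n\times\mathcal U\to\mathcal E$. Let $\mathcal S(\Theta,\varphi)$ be the set of finite sums of matrices $S_T$, $T\ge1$, that $\Theta$ can generate from rest ($x_0=0$) with $e_t=\varphi(x_t,u_t)$. Sums correspond to experiments with restarts.

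**Definition 1 (Capacity).**

$$\rho^\circ(\Theta):=\inf_\varphi\ \sup_{S\in\mathcal S(\Theta,\varphi)}\rho^\star(S). \tag{4}$$

The designer in (4) knows the plant and the law, may restart, and chooses when to stop.

**Problem 1.** Find one policy, depending only on $(\mathcal F,O,\mathcal K,\mathcal U,\Omega)$, such that $\liminf_T\rho_T^\star\ge\rho^\circ(\Theta_\star)$.

### B. Witnesses of non-informativity

For a level $r\in\mathbb R$ put $\mathcal C_r:=\{S:\rho^\star(S)>r\}$ and

$$\mathcal Z_r:=\{Z\succeq0:\ \operatorname{tr}Z=1,\ \langle Z,S\rangle\ge0\ \text{for all }S\in\mathcal C_r\}. \tag{5}$$

We call the elements of $\mathcal Z_r$ *witnesses*. The set $\mathcal Z_r$ is compact and convex, and it increases with $r$. It depends neither on the plant nor on $\Omega$.

**Lemma 1.** *Let $\mathcal C_r\ne\emptyset$.*

1. *If $\langle Z,S\rangle\le0$ for some $Z\in\mathcal Z_r$, then $S\notin\mathcal C_r$.*
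2. *There is $c_r\ge0$ such that $S\in\mathcal C_r$ whenever $\langle Z,S\rangle>c_r$ for all $Z\in\mathcal Z_r$. If $\mathcal C_r$ is a cone, one can take $c_r=0$.*

*Proof.* The set $\mathcal C_r$ is open. It is preserved by adding positive semidefinite matrices and by scaling with $\lambda\ge1$. It is also convex. Indeed, let $(\vartheta_i,\alpha_i,\rho_i)$ certify $S^i$, with $\rho_i>r$, and let $s_1S^1+s_2S^2$ be a convex combination. The convex combination of the certificates with weights proportional to $s_i/\alpha_i$ certifies it.

If $S\in\mathcal C_r$, then $S-\varepsilon I\in\mathcal C_r$ for some $\varepsilon>0$. Hence $\langle Z,S\rangle\ge\varepsilon$ on $\mathcal Z_r$, which proves 1).

Let $\mathcal C'$ be the open convex cone generated by $\mathcal C_r$. A matrix $S'\notin\mathcal C'$ is separated from it by some $Z\neq0$ that is nonnegative on $\mathcal C'$ and has $\langle Z,S'\rangle\le0$. Since $\mathcal C'$ is preserved by adding positive semidefinite matrices, $Z\succeq0$. So every matrix that is positive on $\mathcal Z_r$ lies in $\mathcal C'$. This settles the conic case.

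In general, choose $c_r>0$ with $c_rI\in\mathcal C_r$. The hypothesis of 2) gives $S=c_rI+\lambda S''$ with $\lambda>0$ and $S''\in\mathcal C_r$. Thus $S$ is $1+\lambda$ times an element of $\mathcal C_r$. ∎

We call $r$ *proper* if $\mathcal C_r$ and $\mathcal Z_r$ are both nonempty. Any other level is exceeded by no data or by all data.

**Example 1 (Quadratic stabilization).** By a Schur complement in [1, Example 1], $\mathcal C_0$ is the cone of matrices $S$ such that

$$\operatorname{diag}\Big(P,\,-\begin{bmatrix}I\\K\end{bmatrix}P\begin{bmatrix}I\\K\end{bmatrix}^{\top}\Big)+S\succ0$$

for some $P\succ0$ and $K$. Let $Z_+$ and $Z_w$ be the diagonal blocks of $Z$ of sizes $n$ and $n+m$. A matrix $Z\succeq0$ of unit trace is a witness exactly when $[I\ K^\top]Z_w[I\ K^\top]^\top\succeq Z_+$ for all $K$, that is, when

$$Z_w\succeq\operatorname{diag}(Z_+,0_m). \tag{6}$$

∎

### C. Characterization of the capacity

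Fix $\Theta=[A\ B]$ and $Z\succeq0$, and put $\ell_Z(q):=q^\top Zq-\langle Z,R\rangle$. For a witness, $\ell_Z\ge-\omega$. With $x^+=Ax+Bu+e$ and $q=\operatorname{col}(x^+,-x,-u)$, define

$$(\mathcal Bf)(x):=\max_{u\in\mathcal U}\min_{e\in\mathcal E}\big[\ell_Z(q)+f(x^+)\big],\qquad V_H^Z:=\mathcal B^H0. \tag{7}$$

Then $V_H^Z(x)$ is the largest value of $\langle Z,S_H\rangle$ that feedback can guarantee from $x$.

If $f$ is finite and convex, the bracket in (7) is jointly convex in $(x,e)$, so $\mathcal Bf$ is finite and convex. By symmetry of $\mathcal U$ and $\mathcal E$, the operator $\mathcal B$ also preserves evenness. An even convex function is minimal at the origin. Rest is therefore the worst initial state:

$$V_H^Z(x)\ge V_H^Z(0)\quad\text{for all }x. \tag{8}$$

Fix a countable dense symmetric subset $\mathcal U_0$ of $\mathcal U$. A *word distribution* $\mu$ of length $H$ is a finitely supported probability distribution on $\mathcal U_0^H$, with rational weights, that is invariant under $\mathbf u\mapsto-\mathbf u$. Word distributions form a countable set $\mathcal M$. Define

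$$a_\mu(Z):=\frac1H\min_\sigma\mathbb E_{\mathbf u\sim\mu}\sum_{t<H}q_t^\top Zq_t,\qquad g_\mu(Z):=a_\mu(Z)-\langle Z,R\rangle. \tag{9}$$

Here $x_0=0$, and $\sigma$ ranges over the causal maps from words to $\mathcal E^H$. The functions $a_\mu$, $g_\mu$ and $Z\mapsto V_H^Z(0)$ are continuous, because the data in these games are bounded.

**Theorem 1.** *For any plant $\Theta$ and proper level $r$, the following statements are equivalent.*

1. *For every law $\varphi$, some $S\in\mathcal S(\Theta,\varphi)$ has $\rho^\star(S)>r$.*
2. *There do not exist a witness $Z\in\mathcal Z_r$, a law $\varphi$ and a convex $h:\mathbb R^n\to[0,\infty]$ with $h(0)=0$ such that, with $e=\varphi(x,u)$,*
$$h(x^+)+\ell_Z(q)\le h(x)\quad\text{for all }x\in\mathbb R^n,\ u\in\mathcal U. \tag{10}$$
3. *For every $Z\in\mathcal Z_r$ there is $H$ with $V_H^Z(0)>0$.*
4. *For every $Z\in\mathcal Z_r$ there is $\mu\in\mathcal M$ with $g_\mu(Z)>0$.*

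*They hold if $r<\rho^\circ(\Theta)$ and fail if $r>\rho^\circ(\Theta)$.*

*Proof.* The last sentence follows from statement 1) and (4).

1) ⟹ 2). Summing (10) from rest gives $\langle Z,S_T\rangle\le0$. Hence $\langle Z,S\rangle\le0$ on $\mathcal S(\Theta,\varphi)$, which contradicts 1) by Lemma 1.

2) ⟹ 3). Fix $Z$, and put $h_0:=0$ and $h_{k+1}:=\max\{0,\mathcal Bh_k\}$. These functions are convex, even and nondecreasing in $k$. The function $h_k$ is the value of the game in which the designer may stop at any time up to $k$.

Suppose $h_k(0)=0$ for all $k$, and let $h:=\sup_kh_k$. For each $(x,u)$ the sets
$$\{e\in\mathcal E:\ \ell_Z(q)+h_k(x^+)\le h(x)\}$$
are compact and nested. They are nonempty because $\mathcal Bh_k\le h$. Choosing $\varphi(x,u)$ in their intersection gives (10), contrary to 2).

Hence $\gamma:=h_k(0)>0$ for some $k$, and $h_k\ge\gamma$ everywhere. From any state the designer can thus collect at least $\gamma$ within $k$ steps. Repeating this gives $V_H^Z(0)\ge\gamma\lfloor H/k\rfloor-k\omega$, which is positive for large $H$.

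3) ⟹ 4). The payoff is uniformly continuous on $\mathcal U^H\times\mathcal E^H$. The game therefore keeps a positive value $\gamma$ when $\mathcal U$ is replaced by a sufficiently fine finite symmetric set $\mathcal U'\subset\mathcal U_0$. Against any causal $\sigma$, optimal feedback produces a word with payoff at least $\gamma$.

The causal maps $(\mathcal U')^H\to\mathcal E^H$ form a compact convex set. The expected payoff is linear in the distribution $\mu$ of the word. It is convex in $\sigma$, because $Z\succeq0$. The minimax theorem gives one $\mu$ whose expected payoff is at least $\gamma$ for every $\sigma$.

This guaranteed payoff is concave in $\mu$ and is unchanged when $\mu$ is reflected. We may therefore symmetrize $\mu$, and then round its weights to rationals while keeping the payoff positive.

4) ⟹ 1). A law $\varphi$ induces a causal map. So every $Z\in\mathcal Z_r$ has $\langle Z,S\rangle>0$ for some $S\in\mathcal S(\Theta,\varphi)$. By compactness, finitely many such $S$ suffice. By the minimax theorem, one convex combination of them is positive on all of $\mathcal Z_r$, and its weights can be taken rational. A suitable large integer multiple lies in $\mathcal S(\Theta,\varphi)$, and by Lemma 1 it lies in $\mathcal C_r$. ∎

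Thus the only obstruction is a disturbance law that makes the plant dissipative with supply rate $-\ell_Z$, for a single witness $Z$.

**Remark 2.** Let $\mathcal U$ be the unit ball, and fix a linear law $e=\Gamma u$ with $\Gamma\Gamma^\top\preceq\Omega$. For $h(x)=x^\top Qx$ with $Q\succeq0$, (10) follows from
$$q^\top Zq+h(x^+)-h(x)\le\langle Z,R\rangle|u|^2\quad\text{for all }(x,u).$$
With (6), this is an LMI in $(Z,Q)$. Its feasibility proves that no experiment from rest can guarantee a strict stabilization certificate. ∎

## IV. Input design that attains the capacity

**Definition 2.** A plant is *regular* if every eigenvalue of $A_\star$ of modulus larger than one has geometric multiplicity one.

In this section $a_\mu$ and $g_\mu$ refer to the true plant. They are used only in the analysis.

### A. Two key lemmas

For $\mu$ of length $H$, choose $b_\mu>0$ such that $\sum_{t<H}|q_t|^2\le b_\mu^2$ in every experiment from rest. The first lemma shows that a random word is effective from any state, even when its contribution is truncated.

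**Lemma 2.** *Let $Z\succeq0$ and $\operatorname{tr}Z\le1$. For every initial state and every causal map $\sigma$,*
$$\mathbb E_{\mathbf u\sim\mu}\min\Big\{\sum_{t<H}q_t^\top Zq_t,\ 9b_\mu^2\Big\}\ge Ha_\mu(Z).$$

*Proof.* Write the stacked data as $\mathbf f+\mathbf q(\mathbf u,\sigma(\mathbf u))$. Here $\mathbf f$ is the free response, and the response $\mathbf q$ from rest is linear in its two arguments jointly. Let $|\cdot|_Z$ be the seminorm defined by the sum in the statement. Then $|\mathbf q|_Z\le b_\mu$ and $Ha_\mu(Z)\le b_\mu^2$.

If $|\mathbf f|_Z>2b_\mu$, the sum always exceeds $b_\mu^2$ and the claim follows.

Otherwise the truncation is inactive. The map $\tilde\sigma(\mathbf u):=\frac12(\sigma(\mathbf u)-\sigma(-\mathbf u))$ is causal and takes values in $\mathcal E^H$. By the parallelogram law,
$$\tfrac12|\mathbf f+\mathbf q(\mathbf u,\sigma(\mathbf u))|_Z^2+\tfrac12|\mathbf f+\mathbf q(-\mathbf u,\sigma(-\mathbf u))|_Z^2\ge|\mathbf q(\mathbf u,\tilde\sigma(\mathbf u))|_Z^2 .$$
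Take expectations and use the symmetry of $\mu$ and (9). ∎

We divide time into *trials* $I_k:=\{t_k,\dots,t_{k+1}-1\}$, where $t_k:=k(k-1)/2$. Trial $k$ has length $k$. At its start, a word distribution is selected from the past data. The trial is filled with independent words from that distribution, the last one being truncated. Put $\Delta S_k:=S_{t_{k+1}}-S_{t_k}$.

**Lemma 3.** *Let the plant be regular, and fix $x_0$ and a causal disturbance. Almost surely, for every $\mu\in\mathcal M$ and $\varepsilon>0$, all but finitely many trials that use $\mu$ satisfy*

$$\langle Z,\Delta S_k\rangle\ge k\,(g_\mu(Z)-\varepsilon)\quad\text{for all }Z\succeq0\text{ with }\operatorname{tr}Z=1. \tag{11}$$

*Proof.* By countability it suffices to fix $\mu$ and $\varepsilon$. Write $A=A_\star$ and $\Xi x:=\operatorname{col}(Ax,-x,0)$. Let $\mathcal X$ be the spectral subspace of $A$ for the eigenvalues of modulus larger than one.

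By regularity, $A|_{\mathcal X}$ is cyclic. It therefore has finitely many invariant subspaces, one for each monic divisor of its characteristic polynomial. This is the only use of regularity.

*Step 1: a nonrandom family of tests.* For each invariant subspace $\mathcal V\subseteq\mathcal X$, take an $\exp(-\sqrt k)$-net of
$$\{M\in\mathbb R^{d\times d}:\ \|M\|\le1,\ M\Xi\mathcal V=0\}.$$
The union $\mathcal N_k$ of these nets can be chosen with $\exp(O(\sqrt k))$ elements.

Let $I_k'$ be the set of times occupied by the first $n_k:=\lfloor(k-\sqrt k)/H\rfloor$ words of trial $k$. Fix $M'\in\mathcal N_k$. Apply Lemma 2 to each word, conditionally on the past. By the Azuma–Hoeffding inequality for the truncated sums, the probability that trial $k$ uses $\mu$ and violates

$$\sum_{t\in I_k'}|M'q_t|^2\ge n_kH\big(a_\mu(M'^\top M')-\varepsilon/2\big) \tag{12}$$

is at most $\exp(-cn_k)$, with $c>0$ independent of $k$ and $M'$. By a union bound and the Borel–Cantelli lemma, almost surely (12) holds for all $M'\in\mathcal N_k$ in all late trials that use $\mu$.

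Fix such a trajectory. Constants below may depend on it, but not on $k$ or $Z$.

*Step 2: the explosive part.* The forcing $f_t:=B_\star u_t+e_t$ is bounded. Denote the spectral projection onto $\mathcal X$ by a superscript, and put
$$\xi:=x_0^{\mathcal X}+\sum_{s\ge0}(A|_{\mathcal X})^{-s-1}f_s^{\mathcal X}.$$
Then $x_t^{\mathcal X}-A^t\xi$ is bounded, and $x_t-x_t^{\mathcal X}=O((1+t)^n)$. Hence

$$q_t=\Xi A^t\xi+y_t,\qquad |y_t|=O((1+t)^n). \tag{13}$$

The subspace $\mathcal V:=\operatorname{span}\{A^t\xi:0\le t<n\}$ is one of those in Step 1. Let $\Pi$ be the orthogonal projector onto $(\Xi\mathcal V)^\perp$.

*Step 3: reduction to the tests.* Write $Z=M^\top M$ with $\|M\|=1$. If $\sum_{t\in I_k}|Mq_t|^2\ge kb_\mu^2$, then (11) holds, since $a_\mu(Z)\le b_\mu^2$. We may therefore assume $|Mq_t|\le b_\mu\sqrt k$ on $I_k$. By (13), $s_t:=M\Xi A^t\xi$ is then $O(k^{2n})$ on $I_k$.

The sequence $s_t$ obeys the recurrence given by the characteristic polynomial of $A|_{\mathcal X}$. This recurrence is exponentially stable in reverse time. So, for some $\theta\in(0,1)$,

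$$|s_t|=O\big(k^{2n}\theta^{\,t_{k+1}-t}\big),\qquad 0\le t<t_{k+1}. \tag{14}$$

Call a quantity *negligible* if it is $O(k^{-i})$ for every $i$. By (14), $s_t$ is negligible for $t<n$ and for $t\in I_k'$. The vectors $\Xi A^t\xi$ with $t<n$ span $\Xi\mathcal V$, so $M-M\Pi$ is negligible.

Choose $M'\in\mathcal N_k$ within $\exp(-\sqrt k)$ of $M\Pi$, with $M'\Xi\mathcal V=0$. Then $M-M'$ is negligible, and so is
$$Mq_t-M'q_t=s_t+(M-M')y_t,\qquad t\in I_k'.$$
Using $|Mq_t|\le b_\mu\sqrt k$, then (12) and the uniform continuity of $a_\mu$, we obtain
$$\sum_{t\in I_k}|Mq_t|^2\ge\sum_{t\in I_k'}|M'q_t|^2-o(1)\ge k\big(a_\mu(Z)-\varepsilon/2-o(1)\big),$$
uniformly in $Z$. Subtracting $k\langle Z,R\rangle$ gives (11). ∎

### B. Input-design procedure

A *design* consists of a rational proper level $r$, a rational $\eta\in(0,1)$, and a nonempty finite list of pairs $(Z^i,\mu^i)$. Each $Z^i$ is a rational symmetric matrix and each $\mu^i$ belongs to $\mathcal M$. The design assigns to a witness $Z$ the distribution $\mu(Z):=\mu^i$, where $Z^i$ is the first nearest entry to $Z$.

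There are countably many designs. Enumerate them by $j=1,2,\dots$, with parameters $r_j,\eta_j,\mu_j(\cdot)$. Put $\Lambda_j:=(1+\omega)/\eta_j^2$ and $J_k:=\lfloor\log k\rfloor$.

**Procedure 1**

**Input:** $\mathcal F,O,\mathcal K,\mathcal U,\Omega$. Each design starts with $S^{(j)}=0$ and no failures. For $k=1,2,\dots$:

- **Step 1:** Call design $j$ *eligible* if $j\le J_k$, $\eta_j\ge1/J_k$, and it has failed fewer than $J_k$ times. Select the first eligible design of highest level. If there is none, run the trial with a fixed word distribution and skip Steps 2–4.
- **Step 2:** Compute the minimizer $Z_k$ of $\langle Z,S^{(j)}\rangle+\Lambda_jk\|Z\|^2$ over $\mathcal Z_{r_j}$.
- **Step 3:** Run trial $k$ with the distribution $\mu_j(Z_k)$, and measure $\Delta S_k$.
- **Step 4:** Check whether
$$\langle Z,\Delta S_k\rangle\ge\eta_jk\quad\text{for all }Z\in\mathcal Z_{r_j}\text{ with }\|Z-Z_k\|\le\eta_j. \tag{15}$$
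If so, the trial is *successful* and $\Delta S_k$ is added to $S^{(j)}$. Otherwise, record a failure of design $j$.

The procedure never estimates the plant. The index $\rho_T^\star$ is computed from all samples, including those of failed trials.

**Theorem 2.**

1. *For any plant and any $r>\rho^\circ(\Theta_\star)$, there is a disturbance law under which every policy started from rest has $\rho_T^\star<r$ for all $T\ge1$.*
2. *For every regular plant, every $x_0$ and every causal disturbance, Procedure 1 gives*
$$\liminf_{T\to\infty}\rho_T^\star\ge\rho^\circ(\Theta_\star)\quad\text{almost surely.}$$

*Proof.* Statement 1) follows from (4). For 2), fix a rational $r<\rho^\circ(\Theta_\star)$. We show that $\rho_T^\star>r$ for all large $T$. Since $\mathcal C_r\ne\emptyset$, we may assume that $r$ is proper.

*Step 1: some design of level $r$ fails only finitely often.* By Theorem 1 and compactness, there are finitely many word distributions and a number $\gamma>0$ such that the largest of their functions $g_\mu$ is at least $\gamma$ throughout $\mathcal Z_r$. Choose a rational $\eta\in(0,1)$, with $\eta\le\gamma/4$, such that these functions vary by at most $\gamma/2$ over distances up to $3\eta$.

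Cover $\mathcal Z_r$ by finitely many balls of radius $\eta$ that meet it and have rational centres $Z^i$. For each ball, choose $\mu^i$ from the finite family with $g_{\mu^i}\ge\gamma$ at some witness in that ball. The resulting design satisfies
$$g_{\mu(Z')}(Z)\ge2\eta\quad\text{whenever }Z,Z'\in\mathcal Z_r,\ \|Z-Z'\|\le\eta .$$

By Lemma 3 with $\varepsilon=\eta$, this design almost surely fails only finitely often. It is therefore eligible in all late trials, and all late trials use a level $r_j\ge r$.

*Step 2: successful trials improve all witnesses together.* Fix any design $j$ and define
$$\Phi(S,k):=\min_{Z\in\mathcal Z_{r_j}}\big[\langle Z,S\rangle+\Lambda_jk\|Z\|^2\big].$$
Consider a successful trial $k$ of this design, and let $S$ be the value of $S^{(j)}$ before it. By optimality of $Z_k$ and strong convexity, every $Z\in\mathcal Z_{r_j}$ satisfies
$$\langle Z,S+\Delta S_k\rangle+\Lambda_jk\|Z\|^2\ge\Phi(S,k)+\Lambda_jk\|Z-Z_k\|^2+\langle Z,\Delta S_k\rangle .$$

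If $\|Z-Z_k\|\le\eta_j$, the last two terms sum to at least $\eta_jk$ by (15). Otherwise they sum to at least $(1+\omega)k-\omega k\ge\eta_jk$. Thus $\Phi(S+\Delta S_k,k)\ge\Phi(S,k)+\eta_jk$. No upper bound on the data is used here.

Now $\Phi$ is nondecreasing in $k$, $\Phi(0,k)\ge0$, and $\|Z\|\le1$ for witnesses. Let $T_j$ be the total length of the successful trials of design $j$ so far. At any time up to trial $k$,

$$\langle Z,S^{(j)}\rangle\ge\eta_jT_j-\Lambda_jk\quad\text{for all }Z\in\mathcal Z_{r_j}. \tag{16}$$

*Step 3: summation.* Let $T\in I_k$ and $Z\in\mathcal Z_r$. At most $J_k$ designs have been used, and at most $J_k^2$ trials have failed. By Step 1, all but $O(kJ_k^2)$ of the first $T$ samples therefore belong to completed successful trials of designs with $r_j\ge r$.

These designs have $\mathcal Z_r\subseteq\mathcal Z_{r_j}$, $\eta_j\ge1/J_k$ and $\Lambda_j\le(1+\omega)J_k^2$. Every other sample contributes at least $-\omega$. Summing (16) gives
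$$\langle Z,S_T\rangle\ge T/J_k-O(kJ_k^3).$$
Since $T\ge k(k-1)/2$, the right-hand side tends to infinity, uniformly in $Z$. Lemma 1 gives $\rho_T^\star>r$ for all large $T$. ∎

**Remark 3.** An initial record, or a constant added to $\Delta_T$, changes $S_T$ by a fixed matrix. Statement 2) remains valid in that case. The index need not be monotone along the experiment. ∎

## V. A deterministic procedure and its sample requirements

We now compare with an informed experiment of length $H$ that tolerates $\kappa>1$ times the noise amplitude. Let $W(\Theta,Z)$ be the value from rest of the $H$-step game (7), with payoff $\sum_tq_t^\top Zq_t$ and disturbances in $\kappa\mathcal E$. For a proper level $r$ and constants $\nu,L>0$, consider the conditions

$$\|\Omega^{-1/2}[I\ \Theta_\star]\|\le L,\qquad W(\Theta_\star,Z)\ge\kappa^2H\langle Z,R+\nu I\rangle\ \ \text{for all }Z\in\mathcal Z_r. \tag{17}$$

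Suppose that a policy knowing the plant guarantees $\rho_H^\star>r$ from rest when $\Omega$ is replaced by $\kappa^2\Omega$. By Lemma 1, $W(\Theta_\star,Z)>\kappa^2H\langle Z,R\rangle$ on $\mathcal Z_r$. By compactness, (17) then holds for some $\nu$ and $L$.

Put $G_t:=\sum_{s<t}q_sq_s^\top$ and $\beta:=(\kappa-1)/(\kappa^2H)$. Let $\pi$ be the uniform distribution, relative to the affine hull, on the compact convex set
$$\widehat{\mathcal Z}:=\{Z/\langle Z,R+\nu I\rangle:\ Z\in\mathcal Z_r\}.$$

**Procedure 2**

**Input:** the problem data and $r,H,\kappa,\nu,L$. For each block, starting at $t=0,H,2H,\dots$:

- **Step 1:** Let $\bar Z$ be the mean of the distribution proportional to $\exp(-\beta\langle Z,G_t\rangle)\,\pi(dZ)$.
- **Step 2:** Let $\widehat\Theta$ maximize $W(\Theta,\bar Z)$ subject to $\|\Omega^{-1/2}[I\ \Theta]\|\le L$ and $[I\ \Theta]q_s\in\mathcal E$ for all $s<t$. If there is no such $\Theta$, take $\widehat\Theta=0$.
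- **Step 3:** Apply for $H$ steps the optimal state feedback of the game for $(\widehat\Theta,\bar Z)$.

Step 2 is the optimism principle of adaptive control [20]. The analysis uses a volume argument from [21], the polynomial lifting of [22] and a determinant update from [23].

**Theorem 3.** *Assume (17). Choose an integer $p\ge1$ with $\kappa^{2p}\ge8D$, where $D:=\binom{d+p-1}{p}$, and put $\bar q:=\max_{t<T}|q_t|$. For every $x_0$ and every disturbance sequence in $\mathcal E$, Procedure 2 gives $\langle Z,S_T\rangle\ge\nu T$ on $\mathcal Z_r$ whenever*

$$T\ge H\Big(\frac{\kappa}{\kappa-1}\Big)^2\Big[2+d^2\log\Big(1+\frac{T\bar q^2}{\nu}\Big)+2pD\log(1+L\bar q)\Big]. \tag{18}$$

*Then $\rho_T^\star>r$ if also $T>c_r/\nu$, which is automatic when $\mathcal C_r$ is a cone. The same holds if the plant is restarted between blocks.*

*Proof.* Call a completed block *good* if all its residuals $[I\ \widehat\Theta]q_s$ lie in $\kappa\mathcal E$, and *bad* otherwise. Let $N_g$ and $N_b$ be the numbers of good and bad blocks.

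*Step 1: there are few bad blocks.* Let $\psi(q)\in\mathbb R^D$ list the monomials of degree $p$ in $q$. Put
$$\mathcal Q_t:=\{q:|q|\le1/L\}\cup\{q_s:s<t\}.$$
Let $\Psi_t>0$ be the largest determinant of $\mathbb E\,\psi(q)\psi(q)^\top$ over distributions on $\mathcal Q_t$, and let $M$ be a maximizing matrix.

If the block starting at $t$ is bad, there is a unit vector $v$ such that $f(q):=v^\top\Omega^{-1/2}[I\ \widehat\Theta]q$ exceeds $\kappa$ at some sample $q_s$ of the block. By the constraints on $\widehat\Theta$, $|f|\le1$ on $\mathcal Q_t$. Write $f^p=w^\top\psi$. Then $w^\top Mw\le1$, and the Cauchy–Schwarz inequality gives
$$\psi(q_s)^\top M^{-1}\psi(q_s)\ge\kappa^{2p}\ge8D .$$

Giving $q_s$ the weight $1/D$ multiplies the determinant by at least $8(1-1/D)^{D-1}>\exp(1)$. Also $\mathcal Q_T\subseteq(1+L\bar q)\mathcal Q_0$, so $\Psi_T\le(1+L\bar q)^{2pD}\Psi_0$. Hence

$$N_b\le2pD\log(1+L\bar q). \tag{19}$$

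*Step 2: each good block makes progress.* Let $Y_t:=\int\exp(-\beta\langle Z,G_t\rangle)\,\pi(dZ)$, which is nonincreasing in $t$. In a good block, the data form an admissible play of the game for $\widehat\Theta$. By (8) for that game, the choice of $\widehat\Theta$ and (17),
$$\langle\bar Z,G_{t+H}-G_t\rangle\ge W(\widehat\Theta,\bar Z)\ge W(\Theta_\star,\bar Z)\ge\kappa^2H .$$

Draw $Z$ from the distribution in Step 1 of the procedure, and let $X:=\langle Z,G_{t+H}-G_t\rangle\ge0$. Its mean is $\bar X\ge\kappa^2H$. The density of $Z$ is log-concave, so by Prékopa's theorem [24] the function $F(s):=\Pr(X\ge s)$ is log-concave.

Since $F(0)=1$, the difference $F(s)-\exp(-s/\bar X)$ changes sign at most once on $[0,\infty)$, from positive to negative. Its integral is zero. Its integral against the decreasing function $\beta\exp(-\beta s)$ is therefore nonnegative, and
$$\frac{Y_{t+H}}{Y_t}=1-\int_0^\infty\beta\exp(-\beta s)F(s)\,ds\le\frac1{1+\beta\bar X}\le\frac1\kappa .$$
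Thus $Y_T\le\kappa^{-N_g}$.

*Step 3: from the average to each witness.* Fix $Z_0\in\widehat{\mathcal Z}$ and put $\delta:=(1+T\bar q^2/\nu)^{-1}$. The set $(1-\delta)Z_0+\delta\widehat{\mathcal Z}$ has $\pi$-measure at least $\delta^{d^2}$. On it, $\langle Z,G_T\rangle\le\langle Z_0,G_T\rangle+1$, because traces on $\widehat{\mathcal Z}$ are at most $1/\nu$. Since $\beta\le1$,
$$\beta\langle Z_0,G_T\rangle\ge N_g\log\kappa-d^2\log(1/\delta)-1 .$$

Put $c:=1-1/\kappa$. Then $\log\kappa\ge c$, $\beta=c(1-c)/H$ and $N_g\ge T/H-1-N_b$. By (18) and (19), the right-hand side is at least $cT/H-c^2T/H=\beta T$. Hence $\langle Z_0,G_T\rangle\ge T\langle Z_0,R+\nu I\rangle$, which is the claim. The statement on $\rho_T^\star$ follows from Lemma 1. The argument never links the states of different blocks, so it also covers restarts. ∎

**Remark 4 (Size of the bound).** A suitable $p$ exists for every $\kappa>1$, since $D$ is polynomial in $p$. For $\kappa\ge7$ take $p=\lceil44d/\kappa^2\rceil$. Then $D\le(\exp(1)(1+d/p))^p\le(\kappa^2/8)^p$, so $p$ is admissible. If $p=1$ then $pD=d$, and otherwise $p\le88d/\kappa^2$. In both cases

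$$pD\le11\,d\,\exp\big(88\,d\,\kappa^{-2}\log\kappa\big). \tag{20}$$

∎

**Corollary 1.** *One deterministic policy gives $\liminf_T\rho_T^\star\ge\rho^\circ(\Theta_\star)$ for every plant of spectral radius at most one, every $x_0$ and every disturbance sequence in $\mathcal E$. If restarts from rest are allowed, one deterministic policy does so for every plant.*

*Proof.* Let $r<\rho^\circ(\Theta_\star)$ be rational and proper. By compactness, finitely many horizons suffice in statement 3) of Theorem 1. By (8), $V_{H+H'}^Z(0)\ge V_H^Z(0)+V_{H'}^Z(0)$, so a common multiple $H$ works for all witnesses. By continuity, (17) holds for some rational $\kappa>1$, $\nu$ and $L$.

Take the rational tuples $(r,H,\kappa,\nu,L)$ as designs, with $\eta:=\nu$, and select them by Step 1 of Procedure 1. In each trial, run Procedure 2 afresh; if no design is eligible, apply a fixed input. Declare success if $\langle Z,\Delta S_k\rangle\ge\nu k$ on $\mathcal Z_r$.

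If the spectral radius is at most one, $\bar q$ grows polynomially in $k$. If the plant is restarted before each block, $\bar q$ is bounded for each fixed design. In either case, by Theorem 3, a design satisfying (17) fails only finitely often. Inequality (16) now follows directly from the definition of success, and Step 3 of the proof of Theorem 2 applies. ∎

## VI. Examples and limitations

### A. Scalar stabilization

Let $x_{t+1}=ax_t+bu_t+e_t$, with $b\ne0$, $|u_t|\le\bar u$ and $|e_t|\le\varepsilon$. Put
$$\varepsilon^\star:=\frac{|b|\bar u}{1+\max\{1,|a|\}}.$$
For $\varepsilon<\varepsilon^\star$, [10, Theorem 1] provides an input from rest whose data admit a common quadratic stabilizer for all disturbances with $\sum_{t<T}e_t^2\le T\varepsilon^2$.

By [3, Theorem 5.1], such data satisfy the inequality of Example 1 non-strictly, with the first block $P$ replaced by $P-\gamma$ for some $\gamma>0$. Hence $\langle Z,S_T\rangle\ge\gamma Z_+$ on $\mathcal Z_0$. Witnesses with $Z_+=0$ receive a positive payoff within two steps from $u_0=\bar u$, because $x_1\neq0$. Statement 3) of Theorem 1 therefore holds at level $0$.

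The proof of Theorem 2 now shows that Procedure 1 almost surely certifies stabilization at all large times, for every $\varepsilon<\varepsilon^\star$ and without knowing $(a,b)$. For $\varepsilon\ge\varepsilon^\star$, the law $e=-bu/(1+\max\{1,|a|\})$ is admissible and defeats every input from rest [10, Section III]. Under sample-wise bounded causal noise, the informed ceiling of [10] is thus also the uninformed one.

### B. Not knowing the plant can cost exponential time

We use the following bound [25, Lemma 2.2]. If $a$ is uniform on the unit sphere of $\mathbb R^m$, $|u|\le1$ and $0<s<1$, then

$$\Pr(|a^\top u|>s)\le2\exp(-ms^2/2). \tag{21}$$

**Theorem 4.** *Consider quadratic stabilization with $n=1$, $\Omega=1$ and $\mathcal U$ the unit ball of $\mathbb R^m$. For $\kappa>1$, the plants $x_{t+1}=4\kappa a^\top u_t+e_t$ with $|a|=1$ satisfy (17) with*
$$r=0,\qquad H=3m,\qquad \nu=(1200m\kappa^2)^{-1},\qquad L=5\kappa .$$
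*For every policy, there are one such plant and a disturbance law for which, from rest and with probability at least $1/2$, no certificate exists at any time $T\le\frac14\exp(m/(32\kappa^2))$.*

*Proof.* Apply the $m$ coordinate vectors, followed by $m$ pairs of inputs $(a,0)$, and let $|e_t|\le\kappa$. For a witness, let $z_1,z_2$ be its first two diagonal entries and $Z_u$ its input block. By (6), $z_2\ge z_1$.

Each zero-input sample has $|x_t|\ge3\kappa$ and $|x_{t+1}|\le\kappa$, so $q_t^\top Zq_t\ge4\kappa^2z_2$. All states are bounded by $5\kappa$, so the first $m$ samples contribute at least $\frac12\operatorname{tr}Z_u-100m\kappa^2z_2$. Their contribution is nonnegative, so it is also at least $1/200$ of this number. Hence
$$W(\Theta_\star,Z)-3m\kappa^2z_1\ge\tfrac12m\kappa^2z_2+\tfrac1{400}\operatorname{tr}Z_u\ge\tfrac1{400},$$
which gives (17).

For the lower bound, let the disturbance cancel $4\kappa a^\top u_t$ when this term has modulus at most one, and let it be zero otherwise. While the state remains zero, the inputs of the policy do not depend on $a$. For uniformly random $a$, (21) shows that $x_0=\dots=x_T=0$ with probability at least $1-2T\exp(-m/(32\kappa^2))$. Some fixed $a$ achieves this probability. On this event, the witness $\operatorname{diag}(0,1,0_m)$ excludes a certificate up to time $T$. ∎

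Here $d=m+2$. For $\kappa\ge7$, the exponent in (20) is therefore optimal up to a factor $O(\log\kappa)$.

### C. Regularity cannot be dropped

Let $n=2$, $\Omega=I$, $O=[I_2\ 0]$, $\mathcal F=0$ and $\mathcal K=\{\alpha>0,\ \rho\le1\}$. Then $\rho_T^\star=1$ if $\sum_{t=1}^Tx_tx_t^\top\succ TI$, and $\rho_T^\star=-\infty$ otherwise. This inequality certifies that every data-consistent $[A\ B]$ has full row rank.

Let $u=(u',u'')$ range over the product of two unit balls of $\mathbb R^l$. For unit vectors $a\in\mathbb R^l$, consider the controllable plants

$$x_{t+1}=\lambda x_t+B_au_t+e_t,\qquad B_au:=\operatorname{col}\big(\tfrac{1+\lambda}2a^\top u',\ 4\lambda a^\top u''\big). \tag{22}$$

**Theorem 5.** *For every $\lambda>1$ there is $l$ such that the following hold on a single trajectory from rest.*

1. *For each plant (22), a policy that knows $a$ gives $\rho_T^\star=1$ for all large $T$ and all disturbances. In particular, the capacity is $1$.*
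2. *For every policy, there are a plant (22) and a causal disturbance for which, with probability at least $1/2$, $\rho_T^\star=-\infty$ for all $T$.*

*Proof.* 1) Use $u_t'=a$ and $u_t''=a(3-\lambda x_{t,2})/(4\lambda)$. Then $x_{t,2}\in[2,4]$ for $t\ge1$, so these inputs are admissible. Also $x_{t+1,1}\ge\lambda x_{t,1}+(\lambda-1)/2$.

Suppose that a unit vector $v$ has $\sum_{t=1}^T(v^\top x_t)^2\le T$. Then $|v_1|x_{T,1}\le\sqrt T+4$. Consequently $v_1$, and $v_1x_{t,1}$ for $t\le T/2$, are exponentially small in $T$. The terms with $t\le T/2$ then sum to at least $(2-o(1))T$. This is a contradiction for large $T$.

2) Put $T_0:=\lceil16\lambda/(\lambda-1)\rceil$. For $t<T_0$, let $e_t=\operatorname{col}(0,\frac12)-B_au_t$ if $|B_au_t|\le\frac12$, and $e_t=0$ otherwise. While the first case applies, the states do not depend on $a$. By (21), for large $l$ there is an $a$ for which it applies at all $t<T_0$ with probability at least $1/2$. We work on this event.

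For $t\ge T_0$, let $e_t=\operatorname{col}(-a^\top u_t',0)$. The forcing $f_t:=B_au_t+e_t$ then satisfies $|f_{t,1}|\le(\lambda-1)/2$ and $|f_{t,2}|\le4\lambda$ for all $t$.

The vectors $\xi_t:=x_t+\sum_{s\ge0}\lambda^{-s-1}f_{t+s}$ obey $\xi_{t+1}=\lambda\xi_t$. Moreover,
$$|\xi_{T_0,1}|\le\frac12,\qquad \xi_{T_0,2}\ge\frac{T_0}2-\frac{4\lambda}{\lambda-1}\ge\frac{4\lambda}{\lambda-1}.$$
A unit vector $v$ orthogonal to $\xi_{T_0}$ therefore has $|v_2|\le(\lambda-1)/(8\lambda)$, and it is orthogonal to every $\xi_t$. Hence
$$|v^\top x_t|\le\frac{(\lambda-1)/2+4\lambda|v_2|}{\lambda-1}\le1\quad\text{for all }t,$$
and the certificate never holds. ∎

## VII. Conclusions

For symmetric input constraints and sample-wise noise bounds, the strict form of the index of [1] has an exact worst-case limit, described by a dissipation inequality. One randomized policy attains this limit on every regular plant. Knowledge of such a plant can shorten the experiment exponentially, but it cannot raise the performance that can be guaranteed from rest.

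Procedure 1 enumerates designs and Procedure 2 solves nonconvex problems, so efficient implementations remain to be found. We have not settled whether regularity can be dropped for the six specific control problems of [1], or whether randomization is necessary on plants of spectral radius larger than one. State constraints, and noise that obeys only an energy bound, are not covered.
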